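# On Lloyd's algorithm: the optimal center separation in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) proved that Lloyd's algorithm, seeded by a $g$-approximate $k$-means solution, misclassifies at most an $\frac{81}{8f^2}$ fraction of a dataset whose cluster means are $f\sqrt{\phi_*}(n_r^{-1/2}+n_s^{-1/2})$ apart, provided $f>32$ and $g<f^2/128-1$. Here $\phi_*$ is the total cost of all $k$ clusters, so clusters of equal size and radius must be about $\sqrt k$ radii apart.

We show that, with a new seeding, $\phi_*$ can be replaced by a weighted sum of the cluster costs, and that this sum is optimal up to an absolute constant for recovering every cluster. For equal clusters in dimension $d\ge2$, Lloyd's algorithm needs a separation of $\Theta(k^{1/2-1/(2d)})$ radii. On the line it needs $\Theta(\sqrt{\log k})$. The threshold for arbitrary algorithms is lower still: $\Theta(1)$ on the line, $\Theta(\sqrt{\log k})$ in the plane, and $\Theta(k^{1/2-1/d})$ for $d\ge3$. Our seeding attains it. Under the original assumption we also find the exact tolerance to seeding error. Every $g<(f-1)^2$ gives a misclassified fraction of at most $\frac1{2(f-1)^2}$, and every $g>(f-1)^2$ can fail.

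## 1 Introduction

Lloyd's algorithm [7] is the standard method for center-based clustering, although it has no useful worst-case guarantee. One way to explain its success is to assume that the data contain a well-separated ground-truth clustering and to prove that the algorithm finds it [6, 1, 12]. The value of such an explanation depends on how much separation it asks for.

Tang and Monteleoni [12] studied the case of many clusters in few dimensions. The number of clusters does not appear in their condition explicitly. It enters through the total cost, which makes each pair of clusters pay for the spread of all the others. In low dimension this is wasteful, since only a few clusters can be near a given one and distant clusters disturb it less. We determine how much can be saved, both for Lloyd's algorithm and for clustering algorithms in general.

## 2 Preliminaries

The dataset $X$ is a multiset of $n$ points in a Euclidean space. It has a ground-truth partition $T_*=\{T_1,\dots,T_k\}$ into $k\ge2$ nonempty clusters. Cluster $T_r$ has size $n_r$ and mean $\mu_r$. We let $d\ge1$ be the dimension of any affine subspace containing the means. The ambient dimension is always a valid choice, and no algorithm below needs to know $d$. Closed balls are written $B(z,\rho)$.

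**$k$-means cost.** For a set $C$ of centroids, let $\phi(C)=\sum_{x\in X}\operatorname{dist}(x,C)^2$. A set of $k$ centroids is *$g$-approximate* if its cost is at most $g$ times the optimum. Put $\phi_*^r=\sum_{x\in T_r}\|x-\mu_r\|^2$ and $\phi_*=\sum_r\phi_*^r$, and assume $\phi_*>0$. The cluster costs in sorted order are $\phi_{(1)}\ge\dots\ge\phi_{(k)}$.

**Weighted costs.** Fix an integer $m$ with $1\le m\le n_{\min}$. This lower bound on the cluster sizes is an input of our seeding. Put $\alpha=m/n_{\max}$ and
$$
w_j=\min\Big\{1,\frac{2}{\sqrt\alpha\,j^{1/d}}\Big\},\qquad \Phi_p=\sum_{j=1}^k w_j^p\,\phi_{(j)}\quad(p=0,1,2).
$$
Note that $w_1=w_2=1$. For every choice of $m$, including $m=1$,
$$\phi_{(1)}\le\Phi_2\le\Phi_1\le\Phi_0=\phi_*.$$

**The algorithm.** Ties are broken by a fixed order of the centroids, and a centroid with an empty cell stays where it is.

> **Algorithm 1: Lloyd's algorithm**
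> 1. Choose $k$ seeds $C^0$.
> 2. For $t=1,2,\dots$, let $S^t$ be the Voronoi partition of $X$ induced by $C^{t-1}$, and let $C^t$ consist of the means of its parts.

The cost strictly decreases whenever a centroid moves, and there are finitely many states. The algorithm therefore reaches a *fixed point*, which further iterations leave unchanged.

**Goal and clusterability assumption.** We measure a clustering $S$ by its worst cluster, as in [1, 13]:
$$\operatorname{err}(S)=\min_\pi\max_r\frac{|S_{\pi(r)}\triangle T_r|}{n_r},$$
where $\pi$ ranges over permutations. The overall fraction of misclassified points is at most $\operatorname{err}(S)$.

**Definition 1.** For $f,\Psi>0$, the pair $(X,T_*)$ is *$(f,\Psi)$-separable* if
$$\|\mu_r-\mu_s\|\ge f(u_r+u_s)\quad\text{for all }r\ne s,\qquad\text{where }u_r=\sqrt{\Psi/n_r}.$$

The assumption of [12] is $(f,\phi_*)$-separability.

### 2.1 Related work

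Kumar and Kannan [6] analyzed spectral projection followed by Lloyd's algorithm under a deterministic proximity condition. Awasthi and Sheffet [1] obtained $\operatorname{err}=O(1/f^2)$ under $(f,\Psi)$-separability with large constant $f$ and $\Psi=\min\{k\|E\|^2,\phi_*\}$. Here $\|E\|$ is the spectral norm of the matrix of residuals $x-\mu_r$. In high ambient dimension this can be a weaker assumption than ours. For data in $\mathbb R^d$ with $d\le k$, however, their $\Psi$ equals $\phi_*$. Even the choice $\Psi=\|E\|^2$, which Cohen-Addad and Schwiegelshohn [2] use to approximate the cost, is at least $\phi_*/d$.

The theorem quoted in the abstract is Theorem 2 of [12]. Their Theorem 3 uses sampling and Single-Linkage for the seeding. It also needs $f>n_{\max}/n_{\min}$, and its bound on the failure probability does not tend to zero as the sample grows. Their later work [13] again measures separation by $\phi_*$.

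For uniform mixtures with covariances at most $\sigma_r^2I$, Diakonikolas, Kane, Lee and Pittas [3] recover every cluster at separation $O((\sigma_r+\sigma_s)\sqrt k)$. This is optimal when the dimension is unrestricted. Their condition gives each cluster its own scale, which ours does not. Lu and Zhou [8] obtain exponentially small error for Lloyd's algorithm under sub-Gaussian noise. Jana, Fan and Kulkarni [4] treat heavy tails with a seeding based on dense neighborhoods and a known minimum cluster size. They regard $k$ as a constant, and their running time is exponential in it. To our knowledge, no earlier guarantee based on second moments alone recovers every cluster at a separation of $o(\sqrt k)$ radii in fixed dimension.

Several of our tools are borrowed. The alternation between bounds on misclassification and bounds on centroids comes from [6, 1, 12]. Regev and Vijayaraghavan [11] used packing arguments to control the interaction of many Gaussians in low dimension. Selecting disjoint balls in order of radius is a standard device in facility location [10, 9], and radii defined by a minimum population appear in [5].

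### 2.2 Our contributions

Our main result is Theorem 3. Under $(f,\Phi_1)$-separability with $f\ge22$, Lloyd's algorithm with our seeding has $\operatorname{err}\le4/(f-1)^2$ from its third iteration on. The hypothesis is implied by that of Theorem 2 of [12], and the conclusion is stronger. The seeding is deterministic and runs in polynomial time. It can also be run on a small random sample. The seeds alone give $\operatorname{err}=O(1/f^2)$ under the still weaker $(f,\Phi_2)$-separability.

Theorem 5 gives matching lower bounds for all $d$, $k\ge3$ and $\alpha$. For clusters of equal size and root-mean-square radius at most $\sigma$, the table shows the distance between means that is necessary and sufficient to guarantee $\operatorname{err}\le1/4$. Entries are in units of $\sigma$ and hold up to absolute constants.

| Method | Cost | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| Constant-approximate seeds, then Lloyd [12] | $\Phi_0$ | $\sqrt k$ | $\sqrt k$ | $\sqrt k$ |
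| Best seeds, then Lloyd to convergence | $\Phi_1$ | $\sqrt{\log k}$ | $k^{1/4}$ | $k^{1/2-1/(2d)}$ |
| Best algorithm | $\Phi_2$ | $1$ | $\sqrt{\log k}$ | $k^{1/2-1/d}$ |

The first row holds even for optimal $k$-means seeds, so a different seeding is necessary. When $d\ge\log_2k$ the three costs coincide, and the lower bounds show that the order of the separation in [12] cannot be improved in terms of cluster costs.

Theorem 2 sharpens [12] in every dimension, for the same algorithm. It enlarges the range $g<f^2/128-1$ to $g<(f-1)^2$, and it reduces the misclassified fraction from $\frac{81}{8f^2}$ to $\frac1{2(f-1)^2}$. By Proposition 1, the threshold on $g$ is exact and the constant $\frac12$ is optimal.

## 3 Analysis of convergence

We take the phases of Algorithm 1 in order.

**Seeding by approximation.** A solution of low cost has a centroid near every mean.

**Lemma 1.** *For any set of centroids $C$,* $\ \sum_rn_r\operatorname{dist}(\mu_r,C)^2\le(\sqrt{\phi_*}+\sqrt{\phi(C)})^2$.

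*Proof.* For $x\in T_r$ we have $\operatorname{dist}(\mu_r,C)\le\|x-\mu_r\|+\operatorname{dist}(x,C)$. Apply Minkowski's inequality over $x\in X$. ∎

**Reassignment.** The dimension enters our upper bounds only through the next lemma. It bounds the combined influence of all clusters at one location.

**Lemma 2 (packing).** *Let $(X,T_*)$ be $(f,\Psi)$-separable, and put $R=f\sqrt{\Psi/m}$. For every point $z$, every $\rho>0$ and $p\in\{1,2\}$,*
$$\sum_s\frac{\phi_*^s}{\max\{\rho,\|z-\mu_s\|\}^p}\le\frac{\Phi_p}{\min\{\rho,R\}^p}.$$

*Proof.* Projecting $z$ onto the subspace containing the means cannot decrease the left side, so we work in $\mathbb R^d$. Let $h=f\sqrt{\Psi/n_{\max}}=\sqrt\alpha R$. The open balls of radius $h$ about the means are disjoint.

Let $\tau_1\le\dots\le\tau_k$ be the distances from $z$ to the means. For $j\ge2$ we have $\tau_j\ge h$, so $B(z,2\tau_j)$ contains $j$ of these balls. Comparing volumes gives $\tau_j\ge hj^{1/d}/2$. If $w_j<1$, then $j\ge2$ and this says $\tau_j\ge R/w_j$. Hence for every $j$,
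$$\max\{\rho,\tau_j\}\ge\min\{\rho,R\}/w_j.$$
The $w_j$ are nonincreasing, so the rearrangement inequality completes the proof. ∎

Call centroids $\nu_1,\dots,\nu_k$ *$\beta$-close* if $\|\nu_r-\mu_r\|\le\beta u_r$ for all $r$, after relabeling if necessary.

**Lemma 3.** *Let $(X,T_*)$ be $(f,\Psi)$-separable with $\Psi\ge\Phi_2$. Let $S$ be the Voronoi partition of $\beta$-close centroids, where $\beta<f$. Put $\theta=\frac{f-\beta}{2f}$ and $\kappa=\frac{f+\beta}{f-\beta}$.*

1. *If $x\in T_s\cap S_r$ and $r\neq s$, then $\|x-\mu_s\|\ge\theta\|\mu_r-\mu_s\|$ and $\|x-\mu_r\|\le\kappa\|x-\mu_s\|$.*
2. *For every $r$, $\ |S_r\triangle T_r|\le4n_r/(f-\beta)^2$.*

*Proof.* From $\|x-\nu_r\|\le\|x-\nu_s\|$ we get
$$\|x-\mu_r\|\le\|x-\mu_s\|+\beta(u_r+u_s)\le\|x-\mu_s\|+\tfrac\beta f\|\mu_r-\mu_s\|.$$
Combining this with $\|\mu_r-\mu_s\|\le\|x-\mu_r\|+\|x-\mu_s\|$ gives the first inequality of part 1. Substituting that inequality back gives the second.

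Now fix $r$ and put $D_s=\max\{fu_r,\|\mu_r-\mu_s\|\}$. Thus $D_r=fu_r$, and $D_s=\|\mu_r-\mu_s\|$ for $s\ne r$. By part 1, for every $s$, including $s=r$,
$$x\in(S_r\triangle T_r)\cap T_s\ \Longrightarrow\ \|x-\mu_s\|\ge\theta D_s\ \text{ and }\ \|x-\mu_r\|\le\kappa\|x-\mu_s\|.\tag{1}$$
Markov's inequality and Lemma 2, with $z=\mu_r$ and $\rho=fu_r\le R$, give
$$|S_r\triangle T_r|\le\sum_s\frac{\phi_*^s}{\theta^2D_s^2}\le\frac{\Phi_2}{\theta^2f^2u_r^2}\le\frac{4n_r}{(f-\beta)^2}.\qquad∎$$

**Mean adjustment.** A cluster $T_s$ at distance $D$ can send about $\phi_*^s/D^2$ points to $S_r$. Each of them can lie at distance about $D$ from $\mu_r$. The effect on the mean therefore decays only as $1/D$, and this is why Lloyd's update needs $\Phi_1$.

**Lemma 4.** *Let $(X,T_*)$ be $(f,\Psi)$-separable with $\Psi\ge\Phi_1$, and let $\beta<f-2$. One iteration turns $\beta$-close centroids into $H(\beta)$-close centroids, where*
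$$H(\beta)=\frac{2(f+\beta)}{(f-\beta)^2-4}.$$

*Proof.* By (1), each $x\in(S_r\triangle T_r)\cap T_s$ satisfies $\|x-\mu_r\|\le\kappa\|x-\mu_s\|^2/(\theta D_s)$. Since $\sum_{x\in T_r}(x-\mu_r)=0$, Lemma 2 with $p=1$ gives
$$\Big\|\sum_{x\in S_r}(x-\mu_r)\Big\|\le\sum_{x\in S_r\triangle T_r}\|x-\mu_r\|\le\frac\kappa\theta\sum_s\frac{\phi_*^s}{D_s}\le\frac{\kappa\Psi}{\theta fu_r}=\frac{2(f+\beta)}{(f-\beta)^2}\,n_ru_r.$$
By Lemma 3, $|S_r|\ge n_r(1-4/(f-\beta)^2)>0$. Divide by $|S_r|$. ∎

The basin of attraction is therefore almost the whole ball of radius $fu_r$, and two iterations bring the centroids close.

**Theorem 1.** *Let $(X,T_*)$ be $(f,\Psi)$-separable with $\Psi\ge\Phi_1$ and $f\ge5$. If the seeds are $(f-4)$-close, then $C^t$ is $\frac6{f+1}$-close for all $t\ge2$, and $\operatorname{err}(S^t)\le4/(f-1)^2$ for all $t\ge3$.*

*Proof.* We have $H(f-4)=(f-2)/3\le f-4$. By induction, $C^t$ is $\frac{f-2}3$-close for all $t\ge1$. For $f\ge5$,
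$$H\Big(\frac{f-2}3\Big)=\frac{3(2f-1)}{(f+4)(f-2)}\le\frac6{f+1}\le1.$$
This proves the first claim. The second follows from Lemma 3 with $\beta=1$. ∎

With $\Psi=\phi_*$, Lemma 1 and Theorem 1 already cover $g\le(f-5)^2$. To reach the exact threshold, we must exclude cheap fixed points that have a centroid just outside the basin.

**Theorem 2.** *Let $(X,T_*)$ be $(f,\phi_*)$-separable with $f\ge20$. Run Algorithm 1 to convergence from $g$-approximate seeds, where $g<(f-1)^2$. The final clustering $S$ has $\operatorname{err}(S)\le4/(f-1)^2$ and misclassifies at most a $\frac1{2(f-1)^2}$ fraction of $X$.*

*Proof.* Let $C$ be the fixed point reached, so that $\phi(C)<(f-1)^2\phi_*$. Put $\beta_r=\operatorname{dist}(\mu_r,C)/u_r$. Lemma 1 gives $\sum_r\beta_r^2<f^2$. The $k$ open balls of radii $fu_r$ about the means are disjoint, so each contains exactly one centroid $\nu_r$.

We claim that $\beta_r\le f-4$ for all $r$. Suppose instead that $\beta_1=f-\eta$ with $0<\eta<4$. Since $f\ge20$, every $s\ne1$ then satisfies
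$$\beta_s^2<8f-16\le(3f/5)^2.\tag{2}$$
Rescale so that $u_1=1$, that is, $\phi_*=n_1$. Define $q,a,b,c\ge0$ by
$$q=\frac{|T_1\cap S_1|}{n_1},\quad a^2=\frac1{n_1}\sum_{x\in T_1\setminus S_1}\min\{\|x-\mu_1\|,f\}^2,\quad b^2=\frac1{n_1}\sum_{x\in T_1\cap S_1}\|x-\mu_1\|^2,$$
and $c^2=1-a^2-b^2$. Then $\sum_{s\ne1}\phi_*^s\le n_1c^2$.

*Step 1: the cost of $T_1$.* A point of $T_1\setminus S_1$ is at distance at least $f-\min\{\|x-\mu_1\|,f\}$ from its centroid. A point of $T_1\cap S_1$ is at distance at least $\big|\beta_1-\|x-\mu_1\|\big|$ from $\nu_1$. Squaring, summing and applying Cauchy–Schwarz gives
$$(f-1)^2>\frac{\phi(C)}{n_1}\ge(1-q)f^2-2f\sqrt{1-q}\,a+a^2+q\beta_1^2-2\beta_1\sqrt q\,b+b^2.$$
Use $\beta_1^2\ge f^2-2f\eta$, $\ \beta_1\le f$, and $2\sqrt{1-q}\,a\le1-q+a^2=2-q-b^2-c^2$. The right side is then at least
$$(f-1)^2+f(b-\sqrt q)^2+(f-1)c^2-2fq\eta.$$
Hence $f(b-\sqrt q)^2+(f-1)c^2<2fq\eta$. Since $\eta<4$, this implies
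$$q>0,\qquad b<4\sqrt q,\qquad c^2<3q\eta.\tag{3}$$

*Step 2: the balance at $\nu_1$.* The set $S_1$ is nonempty and $C$ is a fixed point, so $\sum_{x\in S_1}(x-\nu_1)=0$. By (3),
$$\Big\|\sum_{x\in S_1\cap T_1}(x-\nu_1)\Big\|\ge n_1(q\beta_1-\sqrt q\,b)>(f-8)qn_1.\tag{4}$$
Let $x\in S_1\cap T_s$ with $s\ne1$, and write $\tau=\|x-\mu_s\|$ and $\xi=\|\nu_s-\mu_s\|$. Then $\|x-\nu_1\|\le\|x-\nu_s\|\le\tau+\xi$. By (2) and separability,
$$\eta+\tfrac53\xi\le\eta+fu_s\le\|\mu_s-\nu_1\|\le2\tau+\xi.$$
Therefore
$$\eta\|x-\nu_1\|\le(2\tau-\tfrac23\xi)(\tau+\xi)=\tfrac83\tau^2-\tfrac23(\tau-\xi)^2\le\tfrac83\tau^2.$$
Summing and using (3), we get $\sum_{x\in S_1\setminus T_1}\|x-\nu_1\|\le\frac{8}{3\eta}n_1c^2<8qn_1$. These points cannot cancel the vector in (4), because $f-8>8$. This proves the claim.

*Step 3: the error.* Theorem 1, started at the fixed point $C$, gives the bound on $\operatorname{err}(S)$ and shows that $C$ is $1$-close. By Lemma 3, a misclassified point $x\in T_s\cap S_r$ has $\|x-\mu_s\|\ge\frac{f-1}2(u_r+u_s)$. Since $n_r+n_s\le n$, convexity gives $u_r+u_s\ge\sqrt{8\phi_*/n}$. Each misclassified point thus contributes at least $2(f-1)^2\phi_*/n$ to $\phi_*$, which bounds their number. ∎

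## 4 A seeding by disjoint balls

When $\Psi$ is much smaller than $\phi_*$, the $k$-means objective is the wrong guide for seeding. A few outliers from each of many clusters can gather at one distant location and attract a centroid. Algorithm 2 avoids this by considering only balls that are heavy in two senses. Their population must be at least $m/4$, and their population times their squared radius must be at least a threshold $\lambda$.

The algorithm runs on a multiset $Y$ of $N$ points, which is either $X$ itself or a sample from $X$. Write $\hat n(z,\rho)=\frac nN|Y\cap B(z,\rho)|$.

> **Algorithm 2: Ball seeding** (input $Y,k,m,n$)
> 1. If $Y$ has at most $k$ distinct points, return them. Otherwise let $\lambda$ be the smallest positive squared distance in $Y$.
> 2. For each $y\in Y$, let $\rho(y)$ be the least $\rho>0$ with $\hat n(y,\rho)\ge\max\{m/4,\lambda/\rho^2\}$.
> 3. Scan $Y$ in nondecreasing order of $\rho(y)$. Keep $y$ if $B(y,2\rho(y))$ is disjoint from $B(y',2\rho(y'))$ for every $y'$ already kept in this scan.
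> 4. If at most $k$ points were kept, return them. Otherwise double $\lambda$ and go to step 2.

**Theorem 3 (main theorem).** *Let $f\ge22$, and seed Algorithm 1 by Algorithm 2 with $Y=X$.*

1. *If $(X,T_*)$ is $(f,\Phi_1)$-separable, then for every $t\ge3$, and in particular at convergence,*
$$\operatorname{err}(S^t)\le\frac4{(f-1)^2},$$
*and each $\mu_r$ is within $\frac6{f+1}\sqrt{\Phi_1/n_r}$ of its centroid in $C^t$.*
2. *If $(X,T_*)$ is $(f,\Phi_2)$-separable, then $\operatorname{err}(S^1)\le4/(f-18)^2$.*

*If $Y$ instead consists of $N$ independent uniform samples from $X$, each statement holds with probability at least $1-(2N^2+k)e^{-Nm/(24n)}$.*

**Remark.** A sample of size $O(\frac nm\log\frac n{m\delta})$ gives failure probability $\delta$. This is $O(k\log\frac k\delta)$ when $m=\Omega(n/k)$. It is enough to know $n_{\min}$ up to a constant factor, since that changes $\Phi_1$ and $\Phi_2$ only by constant factors.

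Theorem 3 rests on a deterministic guarantee for the seeds. Call $Y$ *faithful* if the following two conditions hold.

- **(F1)** Whenever $y\in Y$ and $\hat n(y,\rho)\ge m/4$, we have $|X\cap B(y,\rho)|\ge\hat n(y,\rho)/2$.
- **(F2)** For every $r$, $\ \hat n(\mu_r,\sqrt2u_r)\ge n_r/4$.

**Theorem 4.** *Let $(X,T_*)$ be $(f,\Psi)$-separable with $\Psi\ge\Phi_2$ and $f\ge22$. If $Y$ is faithful, Algorithm 2 returns exactly $k$ seeds, and they are $18$-close.*

*Proof idea.* For large $\lambda$ every ball contains a mean, so at most $k$ balls are kept. For small $\lambda$ every mean has a kept point nearby. The two ranges overlap, and the doubling cannot skip the overlap.

The next three lemmas assume the separability hypothesis of Theorem 4.

**Lemma 5.** *If $Y$ is faithful and $\lambda\ge2\Psi$, then every ball $B(y,2\rho(y))$ contains a mean.*

*Proof.* Write $\rho=\rho(y)$, and suppose $\|y-\mu_s\|>2\rho$ for all $s$. Each $x\in T_s\cap B(y,\rho)$ then has $\|x-\mu_s\|>\|y-\mu_s\|/2$. Sum over the nonempty set $X\cap B(y,\rho)$ and apply Lemma 2:
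$$|X\cap B(y,\rho)|<\sum_s\frac{4\phi_*^s}{\|y-\mu_s\|^2}\le\frac{4\Psi}{\min\{2\rho,R\}^2}=\max\Big\{\frac\Psi{\rho^2},\frac{4m}{f^2}\Big\}.$$
The right side is at most $\frac12\max\{\lambda/\rho^2,m/4\}\le\frac12\hat n(y,\rho)$. This contradicts (F1). ∎

**Lemma 6.** *If $Y$ is faithful and $\lambda\le4\Psi$, then each $\mu_r$ is within $18u_r$ of a kept point.*

*Proof.* By (F2) there is a point $y\in Y\cap B(\mu_r,\sqrt2u_r)$. The ball $B(y,4u_r)$ contains $B(\mu_r,\sqrt2u_r)$, so
$$\hat n(y,4u_r)\ge n_r/4\ge\max\{m/4,\lambda/(4u_r)^2\}.$$
Thus $\rho(y)\le4u_r$. Some kept point $y'$, possibly $y$ itself, has $\rho(y')\le\rho(y)$ and $\|y-y'\|\le2\rho(y)+2\rho(y')\le16u_r$. Finally, $16+\sqrt2<18$. ∎

*Proof of Theorem 4.* If the algorithm returns in step 1, then (F2) puts exactly one returned point in each of the disjoint balls $B(\mu_r,\sqrt2u_r)$.

Otherwise, two points of $Y$ at some distance $\ell>0$ belong to the same cluster. That cluster has cost at least $\ell^2/2$, so the initial $\lambda$ is at most $2\phi_{(1)}\le2\Psi$. The doubling sequence therefore contains a value in $[2\Psi,4\Psi)$. At that value the kept balls are disjoint and each contains a mean, by Lemma 5, so there are at most $k$ of them.

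Hence the algorithm stops with $\lambda<4\Psi$ and at most $k$ points. By Lemma 6, each of the $k$ disjoint balls $B(\mu_r,18u_r)$ contains one of them. ∎

**Lemma 7.** *The set $Y=X$ is faithful. A sample of $N$ independent uniform points is faithful with probability at least $1-(2N^2+k)e^{-Nm/(24n)}$.*

*Proof.* Since $\phi_*^r\le\Psi$, Markov's inequality puts at least $n_r/2$ points of $X$ in $B(\mu_r,\sqrt2u_r)$. So $X$ satisfies (F2), and it satisfies (F1) trivially. For a sample, the Chernoff bound shows that (F2) fails for a given $r$ with probability at most $e^{-Nm/(16n)}$.

For (F1), condition on the $i$-th sample point $y$, and fix an integer $j$ with $Nm/(4n)\le j\le N$. The sets $X\cap B(y,\rho)$ are nested. Let $A$ be the largest of them with fewer than $jn/(2N)$ points, or the empty set if there is none. Let $Z$ count the other sample points that lie in $A$. If (F1) fails for a ball about $y$ containing exactly $j$ sample points, then $Z\ge j-1$. The variable $Z$ is binomial with mean at most $j/2$, so
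$$\Pr[Z\ge j-1]\le2^{1-j}\,\mathbb E\,2^Z\le2^{1-j}e^{j/2}\le2e^{-j/6}\le2e^{-Nm/(24n)}.$$
A union bound over $i$, $j$ and $r$ completes the proof. ∎

*Proof of Theorem 3.* Take $\Psi=\Phi_1$ in part 1 and $\Psi=\Phi_2$ in part 2. By Lemma 7 and Theorem 4, the seeds are $18$-close. Part 1 follows from Theorem 1, since $18\le f-4$. Part 2 follows from Lemma 3. ∎

**Running time.** Once the pairwise distances in $Y$ are computed and sorted, a round of Algorithm 2 takes $O(N^2)$ operations. In the setting of Theorem 3, with $Y$ faithful, the algorithm stops with $\lambda<4\phi_*$. It thus uses $O(\log(n\Delta))$ rounds, where $\Delta$ is the ratio of the largest to the smallest positive distance in $X$.

## 5 Optimality of the guarantees

### 5.1 The three separation thresholds

Fix $d\ge1$, $k\ge3$ and a rational $\alpha\in(0,1]$. Fix also cost budgets $b_1=b_2\ge b_3\ge\dots\ge b_k\ge0$ with $b_1>0$, and put $\Psi_p=\sum_jw_j^pb_j$. The condition $b_1=b_2$ is used only in part (c) below.

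Call a pair $(X,T_*)$ in $\mathbb R^d$ *$p$-admissible* if $n_{\min}/n_{\max}=\alpha$, if $\phi_{(j)}\le b_j$ for all $j$, and if the pair is $(\frac1{240},\Psi_p)$-separable.

With $m=n_{\min}$, such a pair has $\Phi_p\le\Psi_p$. If $\frac1{240}$ were replaced by $22$, Theorems 2 and 3 would therefore give $\operatorname{err}\le1/4$ in each of the three settings below.

**Theorem 5.**

*(a) There is a $0$-admissible pair on which Algorithm 1, started from any $240$-approximate seeds, has $\operatorname{err}(S^t)>1/4$ for all $t$.*

*(b) There is a $1$-admissible pair on which every fixed point of Algorithm 1 has $\operatorname{err}>1/4$.*

*(c) There is a dataset with two $2$-admissible ground truths, having the same cluster sizes, such that no $k$-clustering has $\operatorname{err}\le1/4$ with respect to both.*

The table in Section 2.2 follows by taking $\alpha=1$ and equal budgets, and evaluating $(\sum_jw_j^p)^{1/2}$.

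All three constructions use the same arrangement of clusters. Let $\mathbf e$ be the first coordinate vector.

**Lemma 8.** *For every $L>0$ there are points $c_1,\dots,c_k\in\mathbb R^d$ with first coordinates at most $-L$, pairwise distances at least $h=\sqrt\alpha L$, and $\|c_j\|\le5L/w_j$.*

*Proof.* Consider the half of $B(-L\mathbf e,2hj^{1/d})$ in which the first coordinate is at most $-L$. Its volume is at least that of $j$ balls of radius $h$. It therefore contains a point $c_j$ at distance at least $h$ from $c_1,\dots,c_{j-1}$. This point satisfies $\|c_j\|\le L+2\sqrt\alpha Lj^{1/d}\le5L/w_j$. ∎

*Proof of Theorem 5.* Let $m$ be a large even integer such that $M=m/\alpha$ is an integer. Asymptotic notation refers to $m\to\infty$.

*The construction for (a) and (b).* Let $p=0$ for (a) and $p=1$ for (b). Apply Lemma 8 with $L=\sqrt{\Psi_p/m}$, so that $h=\sqrt{\Psi_p/M}$. Put $\ell_j=L/w_k$ if $p=0$, and $\ell_j=L/w_j$ if $p=1$. The clusters are as follows.

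- For $j\le k-2$, the cluster $T_j$ has $q_j=\lfloor b_j/(36\ell_j^2)\rfloor$ *outliers* at $\ell_j\mathbf e$ and a *core* of $M-q_j$ points at $c_j$.
- The cluster $T_{k-1}$ is a core of $m$ points at $-\frac L{120}\mathbf e$.
- The cluster $T_k$ is a core of $m$ points at the origin.

Put $Q=\sum_jq_j$ and $P=\sum_jq_j\ell_j$. Then
$$P\le\frac{\Psi_p}{36L}=\frac{mL}{36},\qquad Q\le\frac PL\le\frac m{36}.$$
For $j\le k-2$, the cost of $T_j$ is at most $q_j(6\ell_j)^2\le b_j$. Its mean is within $6q_j\ell_j/M\le\alpha L/6\le h/6$ of $c_j$. These means are thus at least $2h/3$ from each other, and at least $2L/3\ge(L+h)/3$ from the last two means. The last two are $2L/240$ apart. So the pair is $p$-admissible.

The terms $w_j^pb_j$ are nonincreasing, so the first $k-2$ of them sum to at least $\Psi_p/3$. Before rounding, each $q_j$ is a fixed multiple of $m$. Hence
$$Q\ell_1^2\ge(1-o(1))\frac{\Psi_0}{108}\quad(p=0),\qquad P\ge(1-o(1))\frac{mL}{108}\quad(p=1).\tag{5}$$

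Suppose $S$ is a Voronoi partition with $\operatorname{err}(S)\le1/4$, labeled to match $T_*$. It does not separate coincident points, and each core holds at least $35/36$ of its cluster. So each $S_r$ contains the core of $T_r$.

*(a)* All the outliers coincide. They share a part of $S$ with a core that has at least $35Q$ points and lies at distance at least $\ell_1$ from them. By (5), the cost of $S$ with any centroids is at least $\frac{35}{36}Q\ell_1^2>\Psi_0/120$ for large $m$.

Now place centroids at $c_1,\dots,c_{k-2}$, at the outliers, and midway between the last two clusters. This costs $2m(L/240)^2=\Psi_0/28800$. So $S$ costs more than $240$ times the optimum. Algorithm 1 never increases the cost, and hence never produces $S$.

*(b)* Suppose that $S$ comes from a fixed point $\nu_1,\dots,\nu_k$. The Voronoi cell of $\nu_{k-1}$ is convex. It contains $-\frac L{120}\mathbf e$ but not the origin, so it contains no outlier. Thus $\nu_{k-1}=-\frac L{120}\mathbf e$.

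For $j\le k-2$, the first coordinates of the points of $S_j$ sum to at most $-(M-Q)L+P\le-\frac{34}{36}ML$. Also $|S_j|\le\frac{37}{36}M$. The first coordinate of $\nu_j$ is therefore at most $-\frac{34}{37}L$, and every outlier is strictly closer to $\nu_{k-1}$ than to $\nu_j$.

It follows that all outliers lie in $S_k$. By (5),
$$\|\nu_k\|=\frac P{m+Q}\ge(1-o(1))\frac L{111}>\frac L{120}.$$
The origin is then strictly closer to $\nu_{k-1}$ than to $\nu_k$. This contradicts $T_k\subseteq S_k$.

*(c)* Apply Lemma 8 with $L=\frac1{12}\sqrt{\Psi_2/m}$. Let $W=\sum_{j<k}w_j^2b_j\ge\frac23\Psi_2$. The two largest terms of $W$ are equal, so every term is at most $W/2$. For $j<k$, round the numbers $mw_j^2b_j/W$ up or down to integers $q_j$ with sum $m$. Then $q_j\le m/2$, and for large $m$ also $q_j\le2mw_j^2b_j/\Psi_2$.

The dataset has $m$ points at the origin, $m$ points at $L\mathbf e$, and, for each $j<k$, a core of $M-q_j$ points at $\frac M{M-q_j}c_j$. For each $z\in\{0,L\mathbf e\}$ define a ground truth $T^z$ as follows. It distributes the points at $z$ among the cores, giving $q_j$ of them to core $j$. The $m$ points at the other location form its last cluster.

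For $j<k$, cluster $j$ of $T^z$ has mean $c_j+q_jz/M$ and cost
$$\frac{q_jM}{M-q_j}\Big\|c_j-\frac{M-q_j}Mz\Big\|^2\le2q_j\Big(\frac{6L}{w_j}\Big)^2\le b_j.$$
The shifts $q_jz/M$ are nonnegative multiples of $\mathbf e$ of length at most $\alpha L/2\le h/2$. These means are thus at least $h/2$ from each other and at least $L/2$ from the last cluster. Both ground truths are $(\frac1{48},\Psi_2)$-separable, and so they are $2$-admissible.

Let $U$ be the set of points at the origin, which is a cluster of $T^{L\mathbf e}$. Since $q_j\le m/2$, every cluster $T'$ of $T^0$ satisfies $|U\triangle T'|\ge|T'|\ge m$. A clustering with error at most $1/4$ for both ground truths would have a part $A$ with $|A\triangle U|\le m/4$ and $|A\triangle T'|\le|T'|/4$ for some such $T'$. This gives $|U\triangle T'|\le|T'|/2$, a contradiction. ∎

**Remark.** Theorem 5 concerns the recovery of every cluster. It does not rule out a small overall misclassified fraction at lower separation, since that fraction can stay small when a few clusters are lost entirely.

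### 5.2 The seeding threshold and the error constant

**Proposition 1.**

*(a) For every $f\ge20$ and $g>(f-1)^2$, some $(f,\phi_*)$-separable pair has a $g$-approximate fixed point that misclassifies at least $1/5$ of the points.*

*(b) For every $f\ge20$ with $f^2$ an integer, some $(f,\phi_*)$-separable pair has a $2$-approximate fixed point that misclassifies a $\frac1{2f^2}$ fraction of the points.*

*Proof.* Both examples lie on the line.

(a) Let $M$ be large and even, and put $\epsilon=M^{-2/3}$. Let $T_1$ consist of $M$ points at $-A$, let $T_2=\{-1,1\}$, and let $T_3$ have $M/2$ points at each of $A\pm\epsilon$. Then $\phi_*=2+M^{-1/3}$. The choice $A=f\sqrt{\phi_*}(2^{-1/2}+M^{-1/2})=f+o(1)$ makes the pair $(f,\phi_*)$-separable.

An optimal solution costs at most $3$, so it has centroids within $o(1)$ of $-A$ and of $A$. Both points of $T_2$ must use the remaining centroid. The optimum is therefore at least $2$.

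Now group $-1$ with $T_1$, group $1$ with the lower half of $T_3$, and leave the upper half of $T_3$ by itself. The means are $-A+O(1/M)$, $\ A-\epsilon-O(1/M)$ and $A+\epsilon$. Since $1/M=o(\epsilon)$, they form a fixed point. Its cost is at most $2(A-1)^2<2g$ for large $M$. It misclassifies at least $M/2$ of the $2M+2$ points.

(b) Let $M=f^2$. Let $T_1$ consist of $M$ points at $1$, and let $T_2$ consist of $M-1$ points at $-1$ and one point at $0$. Then $\phi_*=1-1/M$, and this is the optimal cost. The pair is $(f,\phi_*)$-separable because $2-1/M\ge2\sqrt{1-1/M}$. Moving the point $0$ to the first cluster gives the centroids $\frac M{M+1}$ and $-1$. They form a fixed point of cost less than $1$, and it misclassifies one of the $2M$ points. ∎

## 6 Future work

Our thresholds use only second moments. Higher moments should make the influence of distant clusters decay faster, and it would be useful to know the resulting thresholds. Our condition also uses one scale $\Psi$ for the whole dataset. Combining the gain from low dimension with the cluster-specific scales of [3] remains open. Finally, Theorem 5(b) shows that when the separation lies well between the $\Phi_2$ and $\Phi_1$ thresholds, running Lloyd's algorithm to convergence can spoil good seeds. This suggests studying trimmed updates and early stopping in that range.
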